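# A sharp lower bound, uniform in the noise, on the prediction error of mean-field Hopfield-like neurons with tanh-type activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faugeras and Tanré describe the thermodynamic limit of a random network of Hopfield-like neurons with noise level $\lambda\neq0$ by a Brownian motion and a Volterra kernel. Their kernel determines the variance $V_\lambda(s,t)$ of the potential $X_t$ given the trajectory on $[0,s]$. We determine how small this variance can be made by lowering the noise. We assume a linear leak, a non-degenerate Gaussian initial law, and weights of arbitrary mean and positive variance. For a class of analytic sigmoids containing $\tanh$, $(1+\tanh)/2$ and $\arctan$, we prove that $V_\lambda(s,t)\ge c\,e^{-C/(t-s)^2}$ on every bounded time interval, uniformly in $\lambda$. The bound is optimal: $V_\lambda\to V_0$ as $\lambda\to0$ and, for $s>0$, the noiseless limit satisfies
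$$\lim_{h\downarrow0}h^2\log V_0(s,s+h)=-\frac{4\delta^2}{\operatorname{Var}(\dot X_s\mid X_s)},$$
where $\delta$ is the distance from the real axis to the singularities of the sigmoid. No stationarity is assumed. For the sigmoid $\operatorname{erf}$, on the contrary, $V_0(s,t)=0$ whenever $s>0$.

*MSC2020: 60G25, 60G15, 92B20*

## 1. Introduction

We consider the thermodynamic limit of a network of Hopfield-like neurons and ask what remains of its Brownian description when the noise is turned off.

Sompolinsky, Crisanti and Sommers [9] obtained the mean-field equations of a noiseless network with activity function $\tanh$ by the methods of statistical physics. Ben Arous and Guionnet [1] proved a limit theorem of this kind for spins driven by Brownian motions, and Cabana and Touboul [3] adapted their method to neurons. The assumption of Gaussian weights was relaxed by Dembo, Lubetzky and Zeitouni [4] for spins and by Touboul [10] for neurons. All these proofs use the noise through Girsanov's theorem.

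Faugeras and Tanré [7] wrote the input of the limit neuron as an explicit causal functional of the Brownian motion that drives it. This separates what can be predicted from the past of the neuron from what cannot. Their kernel is singular at noise level $\lambda=0$, and they do not study this limit. In the case that they solve explicitly, the mean square prediction error, given any initial segment of the trajectory, is $O(\lambda^2)$. One might expect the error to vanish with the noise for every analytic sigmoid, because the trajectories of a finite noiseless network are then analytic in time.

Recently Yadav, Shaidurov and Kadmon [11] examined the *stationary* solution of the noiseless equations. From an asymptotic analysis of its power spectrum they concluded that it is perfectly predictable for $\operatorname{erf}$ but not for $\tanh$. The discovery that these two sigmoids behave differently is theirs. Their argument does not apply to the limit of a network started from independent initial conditions, which is not stationary and has no power spectrum.

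In this article we treat that limit, for a linear leak and a non-degenerate Gaussian initial law. For $\tanh$ and similar sigmoids we bound the prediction error from below independently of the noise, on any bounded time interval. We also find the exact exponential order of the best such bound at short horizons $h$. For $\tanh$ it is
$$\exp\Big(-\frac{\pi^2+o(1)}{h^2\operatorname{Var}(\dot X_s\mid X_s)}\Big).$$

Section 2 presents the model and the problem. Section 3 recalls the two works on which we build and summarises our results. Section 4 reduces the question to $\lambda=0$, Section 5 contains the main theorem, and Section 6 treats $\operatorname{erf}$.

## 2. The models

### 2.1. Network of neurons

We study the H-model of [7], with the leak rate normalised to one:
$$dX^i_t=\Big(-X^i_t+\sum_{j=1}^NJ_{i\leftarrow j}f(X^j_t)\Big)dt+\lambda\,dB^i_t,\qquad 1\le i\le N. \tag{1}$$
The weights are i.i.d. $\mathcal N(J/N,\sigma^2/N)$, with $J\in\mathbb R$ and $\sigma>0$. The initial values are i.i.d. $\mathcal N(m_0,\sigma_0^2)$, with $\sigma_0>0$. Weights, initial values and Brownian motions are independent. Throughout, $f$ is $C^2$ and $f,f',f''$ are bounded.

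We call $f$ a **sigmoid of width** $\delta>0$ if it is increasing and satisfies the following two conditions.

- **(A1)** For each $\delta'\in(0,\delta)$, it extends to a bounded holomorphic function on the complement of $\{|\operatorname{Re}z|\le1,\ |\operatorname{Im}z|\ge\delta'\}$.
- **(A2)** One has $f'(x)=\int\phi(\zeta)e^{i\zeta x}d\zeta$, where $\phi$ is continuous and integrable, and $\phi(\zeta)\sim c_0\zeta^\alpha e^{-\delta\zeta}$ as $\zeta\to+\infty$ for some $c_0\ne0$ and $\alpha\in\mathbb R$.

For $\tanh$ we have $\phi(\zeta)=\zeta/(2\sinh(\pi\zeta/2))$. Thus both sigmoids used in [7], $\tanh$ and $(1+\tanh)/2$, have width $\pi/2$. For $\arctan$ we have $\phi(\zeta)=e^{-|\zeta|}/2$, and the width is $1$.

### 2.2. The limit neuron

We construct the mean-field processes for all $\lambda$ on one probability space. Let the space be generated by a centred Gaussian Hilbert space
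$$\mathcal H=\mathbb R\xi\oplus\mathcal H_B\oplus\mathcal H_1 .$$
Here $\xi$ is standard normal, $\mathcal H_B$ is spanned by a Brownian motion $B$, and $\mathcal H_1$ is separable and infinite-dimensional. We write $\|\cdot\|$ for the $L^2$ norm and put $\mathcal G=\mathbb R\oplus\mathcal H\subset L^2$.

Since $L^2$ is separable, there is a linear isometry $U:L^2\to\mathcal H_1$. Define
$$\mathcal JS=J\,\mathbb E[S]+\sigma US,\qquad S\in L^2 .$$
This operator plays the part of the weight matrix. A similar device is used for wide artificial networks in [12].

Let $X_0=m_0+\sigma_0\xi$. The map $X\mapsto\mathcal Jf(X)$ is Lipschitz on $\mathcal G$, so there is a unique continuous $\mathcal G$-valued solution of
$$X^\lambda_t=e^{-t}X_0+\int_0^te^{r-t}\mathcal Jf(X^\lambda_r)\,dr+\lambda\int_0^te^{r-t}dB_r. \tag{2}$$
For $\lambda=0$ it is defined for all $t\in\mathbb R$.

The input $G_t=\mathcal Jf(X^\lambda_t)$ is a Gaussian process independent of $(X_0,B)$. Its mean and covariance are
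$$m_Q(t)=J\,\mathbb Ef(X_t^\lambda),\qquad K_Q(t,s)=\sigma^2\,\mathbb E[f(X_t^\lambda)f(X_s^\lambda)].$$
For $\lambda\ne0$ these properties characterise the limit law $Q$ of [7]. Hence $X^\lambda$ has law $Q$.

For $\Psi\in L^2$, $\varphi\in L^2([0,T])$ and $0\le t\le T$, equation (2) gives
$$\mathbb E\Big[\Big(U\Psi+\int_0^T\varphi\,dB\Big)X^\lambda_t\Big]=\int_0^te^{r-t}\Big(\sigma\,\mathbb E[\Psi f(X^\lambda_r)]+\lambda\varphi(r)\Big)dr. \tag{3}$$

*Remark.* The law of $X^0$ is the limit of the empirical measure of the noiseless network. Indeed, with probability tending to one the weight matrix has norm at most $|J|+3\sigma$. On this event Gronwall's lemma bounds $\sum_i\sup_{t\le T}|X^{i,\lambda}_t-X_t^{i,0}|^2$ by $C\lambda^2\sum_i\sup_{t\le T}|B_t^i|^2$. Likewise $\mathbb E\sup_{t\le T}|X_t^\lambda-X_t^0|\le C|\lambda|$. Convergence for $\lambda\neq0$ [7, 10] therefore implies convergence for $\lambda=0$.

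### 2.3. Statement of the problem

For $0\le s<t$ we study the prediction error
$$V_\lambda(s,t)=\operatorname{Var}\big(X^\lambda_t\mid X^\lambda_r,\ 0\le r\le s\big).$$
As the process is Gaussian, this is a deterministic number, and
$$V_\lambda(s,t)=\max\big\{\mathbb E[\Xi X_t^\lambda]^2:\ \Xi\in\mathcal H,\ \|\Xi\|\le1,\ \mathbb E[\Xi X^\lambda_r]=0\text{ for }0\le r\le s\big\}. \tag{4}$$
The problem is to find out how small $V_\lambda(s,t)$ can be as $\lambda$ varies.

Positive constants $c,C$ may depend on $f,J,\sigma,m_0,\sigma_0,T$ and on auxiliary objects fixed in the proofs. They never depend on $\lambda$.

## 3. Results

### 3.1. The results of Faugeras and Tanré [7]

Let $\lambda\ne0$. Let $\tilde K^t$ be the kernel of $K_Q(\mathrm{Id}+\lambda^{-2}K_Q)^{-1}$ on $L^2([0,t])$, and set $\kappa(t,s)=\lambda^{-2}\tilde K^t(t,s)\mathbf 1_{s\le t}$. Let $H_Q$ be the resolvent of this Volterra kernel, so that $H_Q=\kappa+H_Q\circ\kappa$. With this identity, the limit dynamics of [7] reads
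$$dX_t=\Big(-X_t+m_Q(t)+\lambda\int_0^tH_Q(t,r)\,dW_r\Big)dt+\lambda\,dW_t. \tag{5}$$
Here $W$ is a Brownian motion, and $(X_0,W)$ generates the filtration of $X$. Consequently
$$V_\lambda(s,t)=\lambda^2\int_s^t\Big(e^{r-t}+\int_r^te^{r'-t}H_Q(r',r)\,dr'\Big)^2dr. \tag{6}$$
For $f=1$ they find $H_Q(t,r)=\sigma^2/(\lambda^2+\sigma^2r)$. In that case $V_\lambda(s,t)=O(\lambda^2)$ for $s>0$.

### 3.2. The result of Yadav, Shaidurov and Kadmon [11]

A stationary Gaussian process with spectral density $S$ is determined by its past exactly when $\int\log S(\omega)\,(1+\omega^2)^{-1}d\omega=-\infty$; see [5]. In [11] the tail of $S$ for the stationary chaotic solution of [9] is inferred from the complex singularities of the covariance. It is found to be exponential when $f$ has Gaussian Fourier decay, and stretched exponential for $\tanh$. Weak noise is also discussed there, in the stationary setting. Our proofs do not use these findings.

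### 3.3. Statement of the results

We prove three results. Theorem 1 says that $V_\lambda\to V_0$, and that $V_\lambda\ge cV_0$ for all $\lambda$. Thus $V_0$ is, up to a constant factor, the best lower bound that does not depend on the noise.

Theorem 2, the main result, shows that $V_0>0$ for sigmoids of width $\delta$ and gives its exact logarithmic asymptotics. It implies that the kernel $H_Q$ is then of exact order $1/|\lambda|$ (Corollary 3).

Proposition 8 shows that an assumption on the sigmoid is needed.

## 4. Vanishing noise

**Theorem 1.** *For all $0\le s<t\le T$ and all $\lambda\in\mathbb R$,*
$$V_\lambda(s,t)\ge\frac{V_0(s,t)}{1+C\min(\lambda^2,1)}.$$
*Moreover $V_\lambda(s,t)\to V_0(s,t)$ as $\lambda\to0$.*

*Proof.* Let $D$ be the $\mathcal G$-valued solution of
$$D_t=B_t+\int_0^t\big(-D_r+\mathcal J[f'(X^0_r)D_r]\big)dr.$$
Taylor's formula, the bound $\|D_r^2\|\le C$ and Gronwall's lemma give $\|X_t^\lambda-X_t^0-\lambda D_t\|\le C\lambda^2$ on $[0,T]$.

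Let $\mathcal H'$ be the closed subspace of $\mathcal H$ orthogonal to all $X^0_r$, $0\le r\le T$. Its elements are independent of this process, and it contains every $B_t$. If $S\in\mathcal H'$, then $f'(X^0_t)S$ is orthogonal to $1$ and to all $f(X^0_r)$. By (3), $\mathcal J[f'(X_t^0)S]\in\mathcal H'$. The Picard iteration for $D$ therefore stays in $\mathcal H'$, so $D_t\in\mathcal H'$.

It follows that, for every unit vector $\Psi$ measurable with respect to $(X^0_r)_{0\le r\le T}$,
$$\big|\mathbb E[\Psi(f(X^\lambda_t)-f(X^0_t))]\big|\le C\min(\lambda^2,1). \tag{7}$$

Suppose $V_0(s,t)>0$, and let $\Xi$ be the normalised residual of the prediction of $X^0_t$. It attains the maximum in (4). It lies in the closed span of the variables $X_r^0-\mathbb EX^0_r$, $0\le r\le T$, and is orthogonal to $\xi$. By (2), $\Xi=U\Psi$ with $\Psi$ in the closed span of the $f(X^0_r)$, so (7) applies. Set
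$$\varphi(r)=\frac\sigma\lambda\,\mathbb E[\Psi(f(X^0_r)-f(X^\lambda_r))],\qquad \Xi_\lambda=\Xi+\int_0^T\varphi\,dB .$$
By (3), $\mathbb E[\Xi_\lambda X^\lambda_r]=\mathbb E[\Xi X^0_r]$ on $[0,T]$. By (7), $\|\Xi_\lambda\|^2\le1+C\min(\lambda^2,1)$. The inequality now follows from (4).

Finally, $V_\lambda(s,t)$ is the infimum of the squared errors of affine predictors that use finitely many times. Each of these errors is continuous at $\lambda=0$. Hence $\limsup_{\lambda\to0}V_\lambda\le V_0$. ∎

## 5. Sigmoids of finite width

In this section $f$ is a sigmoid of width $\delta$. We write $X=X^0$ and
$$u(t)=\operatorname{Var}(\dot X_t\mid X_t)^{1/2}.$$

**Theorem 2.** *For every $T>0$ there are $c,C>0$ such that*
$$V_\lambda(s,t)\ge c\exp\Big(-\frac C{(t-s)^2}\Big)\qquad\text{for all }\lambda\in\mathbb R,\ 0\le s<t\le T. \tag{8}$$
*For every $s>0$ we have $u(s)>0$ and*
$$\lim_{h\downarrow0}h^2\log V_0(s,s+h)=\lim_{h\downarrow0}h^2\log\inf_{\lambda\ne0}V_\lambda(s,s+h)=-\frac{4\delta^2}{u(s)^2}. \tag{9}$$

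*Remark.* For finite $N$ and $\lambda=0$, the trajectory of a neuron is real analytic. Its restriction to $[0,s]$ determines it, even if the weights and the other neurons are unknown. The uncertainty in (8) at $\lambda=0$ is therefore created by the limit $N\to\infty$.

**Corollary 3.** *For all $0\le s<t\le T$, the $L^2$ norm of $H_Q$ on the triangle $\{s<r<r'<t\}$ is bounded above and below by positive multiples of $1/|\lambda|$ as $\lambda\to0$.*

*Proof.* By (6) and the Cauchy–Schwarz inequality,
$$V_\lambda(s,t)\le2\lambda^2(t-s)+\lambda^2\iint_{s<r<r'<t}H_Q(r',r)^2\,dr\,dr' ,$$
so (8) gives the lower bound. By uniqueness of the semimartingale decomposition in the filtration of $X^\lambda$, the input in (5) is, for almost every $t$, the conditional expectation of $G_t$ given the past. Hence $\lambda^2\int_0^tH_Q(t,r)^2dr\le\operatorname{Var}G_t\le\sigma^2\sup f^2$. ∎

The idea of the proof of Theorem 2 is as follows. By (3) and (4), we need a variable $\Psi$ such that $\mathbb E[\Psi f(X_r)]$ vanishes for $r\le s$ and is positive afterwards. We build it from approximate representations of the functions $e^{i\omega r}$, which come from rare fast crossings of the sigmoid.

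The approximation errors can be corrected provided the covariance of $X$ is smoother than $X$ itself. This turns out to be so. The defect of analyticity of the covariance is the probability of a rare event, whereas that of the process is the square root of this probability.

### 5.1. A change of clock

**Lemma 4.** *For all real $s\neq t$, the Gaussian vectors $(X_s,X_t)$ and $(X_t,\dot X_t)$ are non-degenerate. In particular $u$ is positive and continuous.*

*Proof.* By (2),
$$e^t(X_t-\mathbb EX_t)=\sigma_0\xi+\sigma U\int_0^te^rf(X_r)\,dr .$$
Since $\xi$ is orthogonal to the range of $U$, it suffices to show that $f(X_t)$ and $\int_s^te^rf(X_r)dr$ are non-zero in $L^2$.

The variable $X_r-e^{-r}\sigma_0\xi$ is independent of $\xi$. Hence $\mathbb E[f(X_r)\mid\xi=x]\to f(\pm\infty)$ as $x\to\pm\infty$. At least one of these two limits is non-zero, and dominated convergence finishes the proof. ∎

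Put $a_*=\frac32(\delta^2/2)^{1/3}$ and fix numbers
$$0<a_-<a_*<a<a_+<2^{1/3}a_* .$$
Let $\varepsilon>0$ be small, depending only on these numbers and on $\delta$.

Set $\ell(t)=\int_0^tu$, $I=[\ell(-1),\ell(T+1)]$ and $I_1=[\ell(-2),\ell(T+2)]$. Choose $L$ with $I_1\subset[-L,L]$. There is a real polynomial $\theta$ such that $\theta(I)$ contains $[0,T]$ in its interior and $\tilde u=\theta'\cdot(u\circ\theta)$ satisfies
$$0<\tilde u\le1+\varepsilon\ \text{ on }[-4L,4L],\qquad \tilde u\ge1-\varepsilon\ \text{ on }I_1. \tag{10}$$
To obtain it, take a $C^1$ map from $[-4L,4L]$ into $[\ell(-3),\ell(T+3)]$ that is the identity on $I_1$ and has derivative in $(0,1]$. Compose it with $\ell^{-1}$, and approximate the result in $C^1$ by a polynomial.

From now on we write
$$Y_t=X_{\theta(t)},\qquad \mu(t)=\mathbb EY_t,\qquad \gamma_t=Y_t-\mu(t),\qquad \Gamma(t,s)=\mathbb E[\gamma_t\gamma_s].$$
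With $\beta(t)=\mathbb E[\dot\gamma_t\gamma_t]/\Gamma(t,t)$, the variable
$$\xi_t=\frac{\dot\gamma_t-\beta(t)\gamma_t}{\tilde u(t)}$$
is standard normal. It satisfies $\mathbb E[\xi_t\gamma_t]=0$ and $\mathbb E[\xi_t\dot\gamma_t]=\tilde u(t)$.

### 5.2. Complex times

We measure smoothness by almost analytic extensions, in the manner of Dyn'kin [6]. Write $z=t+iy$, and let $\partial,\bar\partial$ be the Wirtinger derivatives.

Let $\Phi$ be a compactly supported $C^1$ function on $\mathbb C$ with values in a Hilbert space, and suppose that $\|\bar\partial\Phi(t+iy)\|\le Ce^{-b/y^2}$. Stokes' formula on the half-plane $\omega y<0$ gives
$$\Big\|\int\Phi(t)e^{-i\omega t}dt\Big\|\le C'\sup_{y>0}e^{-|\omega|y-b/y^2}=C'\exp\Big(-\tfrac32(2b)^{1/3}|\omega|^{2/3}\Big), \tag{11}$$
where $C'$ depends only on $C$ and the area of the support.

By a **cutoff** we mean a function $\chi\in C_c^\infty(\mathbb R)$ with a smooth extension, supported in $\operatorname{supp}\chi+i[-1,1]$, such that $|\bar\partial\chi|\le Ce^{-c/|y|^3}$.

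There are cutoffs equal to $1$ on any given compact interval and supported in any given neighbourhood of it. To see this, let $\psi(z)=\psi_0(y/t)e^{-1/z^3}$ for $t>0$ and $\psi(z)=0$ otherwise, where $\psi_0\in C_c^\infty(-\frac14,\frac14)$ equals $1$ near $0$. For small $r>0$, normalise $\psi(z)\psi(r-z)$ to have integral one on $\mathbb R$. Then convolve it in $t$ with the indicator of an interval.

**Proposition 5.** *If $\varepsilon$ is small enough, then for every cutoff $\chi$ supported in $(-4L,4L)$,*
$$\Big\|\int\chi(t)Y_te^{-i\omega t}dt\Big\|\le Ce^{-a_-|\omega|^{2/3}}, \tag{12}$$
*whereas*
$$\begin{aligned}\Big|\int\chi(t)\mu(t)e^{-i\omega t}dt\Big|&\le Ce^{-a_+|\omega|^{2/3}},\\ \Big|\iint\chi(t)\chi(s)\Gamma(t,s)e^{-i\omega t-i\omega's}\,dt\,ds\Big|&\le Ce^{-a_+(|\omega|+|\omega'|)^{2/3}}.\end{aligned} \tag{13}$$

*Proof.* **Extension of the process.** Let
$$\mathcal P=\{|\operatorname{Re}z|\le2,\ |\operatorname{Im}z|\ge(1-\varepsilon)\delta\}.$$
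By (A1), Cauchy's estimates and a smooth truncation, $f$ has a smooth extension $\tilde f$ to $\mathbb C$ that is holomorphic outside $\mathcal P$ and is bounded together with all its derivatives.

We extend $\mathcal J$ complex linearly and $\operatorname{Cov}$ complex bilinearly. On the complexification $\mathcal G_{\mathbb C}$ all $L^p$ norms with $1\le p<\infty$ are equivalent. Hence $F(Z)=-Z+\mathcal J\tilde f(Z)$ is a Lipschitz map of $\mathcal G_{\mathbb C}$, and it is $C^\infty$ in the real sense.

We have $\dot Y=\theta'F(Y)$. Define $Z(z)\in\mathcal G_{\mathbb C}$ by
$$\partial_yZ=i\theta'(z)F(Z),\qquad Z(t)=Y_t .$$
For $0<\eta\le1$ let $\Omega_\eta=[-4L,4L]+i[-\eta,\eta]$. The function $Z$ is smooth on $\Omega_1$.

Let $t_0\in I$ be the point where $\theta(t_0)=0$. Integrating first horizontally and then vertically gives
$$Z(z)=e^{-\theta(z)}X_0+\int_{t_0}^ze^{\theta(z')-\theta(z)}\theta'(z')\,\mathcal J\tilde f(Z(z'))\,dz'. \tag{14}$$
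The defect $\Delta=\bar\partial Z$ vanishes for $y=0$. Since $\theta'$ is holomorphic, the chain rule gives
$$\partial_y\Delta=i\theta'(z)\Big(-\Delta+\mathcal J\big[\partial\tilde f(Z)\,\Delta+R\big]\Big),\qquad R=\bar\partial\tilde f(Z)\,\overline{\partial Z}. \tag{15}$$

**The rare event.** Let $P_\eta=\sup_{z\in\Omega_\eta}\mathbb P(Z(z)\in\mathcal P)$. In $\mathcal G_{\mathbb C}$ we have $Z=Y_t+iy\dot Y_t+O(y^2)$. By (10), the Gaussian variable
$$\operatorname{Im}Z-y\beta(t)\operatorname{Re}Z$$
has mean $O(|y|)$ and standard deviation at most $(1+\varepsilon)|y|+Cy^2$. On the event $Z\in\mathcal P$ its modulus is at least $(1-\varepsilon)\delta-C|y|$. Thus
$$P_\eta\le C\exp\Big(-\frac{(1-\varepsilon)^3}{(1+\varepsilon)^2}\,\frac{\delta^2}{2\eta^2}\Big). \tag{16}$$

Since $|R|\le C|\partial Z|\mathbf 1_{Z\in\mathcal P}$, Hölder's inequality gives, on $\Omega_\eta$,
$$\|R\|\le CP_\eta^{(1-\varepsilon)/2},\qquad \mathbb E|R|\le CP_\eta^{1-\varepsilon}.$$
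By (15) and Gronwall's lemma, $\|\Delta\|\le CP_\eta^{(1-\varepsilon)/2}$ on $\Omega_\eta$. Taking $\eta=|y|$, we may apply (11) to $\chi Z$, with a value of $b$ that tends to $\delta^2/4$ as $\varepsilon\to0$. This proves (12).

**The gain for the covariance.** Fix $\eta$ and consider the seminorm
$$[S]=|\mathbb ES|+\sup_{z'\in\Omega_\eta}|\mathbb E[S\,Z(z')]| .$$
We have $\mathbb E[\mathcal JS\cdot\mathcal JS']=J^2\,\mathbb ES\,\mathbb ES'+\sigma^2\mathbb E[SS']$ and $\mathbb E[\mathcal JS\cdot X_0]=Jm_0\,\mathbb ES$. So (14) gives
$$[\mathcal JS]\le C|\mathbb ES|+C\sup_{z'\in\Omega_\eta}\big|\mathbb E[S\tilde f(Z(z'))]\big|. \tag{17}$$

We apply this to $S=\partial\tilde f(Z)\Delta+R$ at a point $z\in\Omega_\eta$. The contribution of $R$ is at most $CP_\eta^{1-\varepsilon}$.

For the other term, let $Z_1=Z(z)$ and $Z_2=Z(z')$. Let $\Phi$ be either $\partial\tilde f(Z_1)$ or $\partial\tilde f(Z_1)\tilde f(Z_2)$. Gaussian integration by parts gives
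$$\mathbb E[\Delta\Phi]=\mathbb E\Delta\,\mathbb E\Phi+\sum_{j=1}^2\operatorname{Cov}(\Delta,Z_j)\,\mathbb E[\partial_j\Phi]+\sum_{j=1}^2\operatorname{Cov}(\Delta,\bar Z_j)\,\mathbb E[\bar\partial_j\Phi].$$
The first two terms are bounded by $C[\Delta]$. The last is bounded by $CP_\eta$, because $\bar\partial_j\Phi$ vanishes unless $Z_j\in\mathcal P$.

Therefore (15) and (17) yield $[\partial_y\Delta]\le C[\Delta]+CP_\eta^{1-\varepsilon}$, with $C$ independent of $\eta$. By Gronwall's lemma,
$$[\Delta(z)]\le CP_\eta^{1-\varepsilon}\qquad\text{for }z\in\Omega_\eta .$$
By (16), we may now apply (11), with a value of $b$ that tends to $\delta^2/2$ as $\varepsilon\to0$, to the functions
$$\chi(z)\,\mathbb EZ(z)\qquad\text{and}\qquad\chi(z)\chi(\tau\pm z)\operatorname{Cov}\big(Z(z),Z(\tau\pm z)\big),$$
uniformly in real $\tau$. The first gives the estimate for $\mu$. For $\Gamma$, substitute $s=\tau\pm t$, with the sign chosen so that $|\omega\pm\omega'|=|\omega|+|\omega'|$, and integrate over the bounded range of $\tau$. ∎

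### 5.3. A Banach algebra

Let $w(\omega)=e^{a|\omega|^{2/3}}$, which is a submultiplicative weight. Let $\mathcal W$ be the space of functions on $I$ of the form $g(t)=\int\hat g(\omega)e^{i\omega t}d\omega$ with $\int|\hat g|w<\infty$. The norm $\|g\|_{\mathcal W}$ is the infimum of $\int|\hat g|w$ over all such representations.

This is a quotient of the Beurling convolution algebra $L^1(w)$, and
$$\|e^{i\omega\cdot}g\|_{\mathcal W}\le w(\omega)\|g\|_{\mathcal W}.$$
By (11), the Fourier transform of any cutoff belongs to $L^1(w)$. In particular $\mathcal W$ has a unit, and the translates of a cutoff depend continuously on the shift in $\mathcal W$.

**Lemma 6.**

*(a) The spectrum of $g\in\mathcal W$ is $g(I)$.*

*(b) Let $\mathcal K\subset\mathcal W$ be compact, with $\operatorname{Re}g<0$ on $I$ for all $g\in\mathcal K$. Then $\|e^{rg}\|_{\mathcal W}\le Ce^{-cr}$ for all $g\in\mathcal K$ and $r\ge0$.*

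*(c) For all $j,l\ge0$, the functions $\mu^{(j)}(\cdot+\tau)$ and $(\partial_1^j\partial_2^l\Gamma)(\cdot+\tau,\cdot+\tau')$ belong to $\mathcal W$. They depend continuously on $\tau,\tau'\in[-2L,2L]$.*

*Proof.* (a) Since $\log w(\omega)=o(|\omega|)$, the characters of $L^1(w)$ are the evaluations of $g$ at real points [8]. A point outside $I$ does not define a character of the quotient, because some cutoff vanishes on $I$ but not at that point.

(b) By (a), all the spectra lie in one compact subset of the open left half-plane. Surround it by a contour in that half-plane. By compactness the resolvents are uniformly bounded on the contour, and Cauchy's formula gives the estimate.

(c) Take $\chi=1$ near $[-3L,3L]$ in (13), invert the Fourier transforms and differentiate. Since $w(\omega+\omega')\le e^{a(|\omega|+|\omega'|)^{2/3}}$ and $a<a_+$, dominated convergence applies. ∎

### 5.4. Prescribing the correlation with the activity

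**Proposition 7.** *If $\varepsilon$ is small enough, then for every real $g\in\mathcal W$ there is a real $\Psi\in L^2$ such that $\|\Psi\|\le C\|g\|_{\mathcal W}$ and*
$$\mathbb E[\Psi f(Y_t)]=g(t)\qquad\text{for all }t\in I .$$

*Proof.* **Decomposition of $f$.** Put $q(\zeta)=\mathbf 1_{|\zeta|\ge1}\,\phi(\zeta)/(i\zeta)$. Up to an additive constant,
$$f(x)-\int q(\zeta)e^{i\zeta x}d\zeta=\int_{-1}^1\phi(\zeta)\frac{e^{i\zeta x}-1}{i\zeta}\,d\zeta .$$
By Cauchy's formula, both the constant and the right side are superpositions of the exponentials $e^{i\zeta x}$ with $\zeta$ on the circle $|\zeta|=2$. Thus
$$f(x)=\int e^{i\zeta x}\,\nu(d\zeta),\qquad \nu=q(\zeta)\,d\zeta+\nu_0,$$
where $\nu_0$ is a finite complex measure on that circle. By (A2) and the relation $\phi(-\zeta)=\overline{\phi(\zeta)}$, for real $v$ and large $k$,
$$\Big|\frac{q(k+v)}{q(k)}\Big|\le Ce^{C|v|},\qquad \lim_{k\to\infty}\frac{q(k+v)}{q(k)}=e^{-\delta v}. \tag{18}$$

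**The test variables.** Let $k$ be large and let $\omega$ be real with $\omega^2\le2\delta k^3$. Put $p_s=\omega/(k\tilde u(s))$. Let $\rho_s$ be the density of $\mathcal N(p_s,\varepsilon)$ with respect to $\mathcal N(0,1)$, evaluated at $\xi_s$. A Gaussian integral gives
$$\|\rho_s\|^2=\frac{e^{p_s^2/(2-\varepsilon)}}{\sqrt{\varepsilon(2-\varepsilon)}} .$$
Under the probability $\rho_s\cdot\mathbb P$, each $S\in\mathcal H$ is Gaussian with mean $p_s\mathbb E[S\xi_s]$ and variance
$$|S|_s^2=\|S\|^2-(1-\varepsilon)\,\mathbb E[S\xi_s]^2\ \ge\ \varepsilon\|S\|^2 .$$

Fix a cutoff $\chi$ equal to $1$ on $I$ and supported in $I_1$. Define
$$\Psi_{\omega,k}=\frac k{q(k)}\int\chi(s)\,e^{i\omega s}\rho_s\,e^{-ikY_s}\,ds .$$
By (A2) and (10),
$$\|\Psi_{\omega,k}\|\le Ck^{2-\alpha}\exp\Big(\delta k+\frac{\omega^2}{2(2-\varepsilon)(1-\varepsilon)^2k^2}\Big). \tag{19}$$

**Their correlation with the activity.** For $t\in I$ substitute $\zeta=k+v$, $s=t+\tau$ and $\tau=x/k$. Only $|\tau|\le2L$ contributes. We have
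$$\zeta Y_t-kY_s=vY_t-xD_\tau,\qquad D_\tau=\int_0^1\dot Y_{t+r\tau}\,dr .$$
Taylor's formula at $s$ gives
$$\frac{\mathbb E[\gamma_t\xi_s]}{\tilde u(s)}=-\tau+\tau^2b_\tau,\qquad b_\tau=\frac1{\tilde u(s)}\int_0^1(1-r)\,\mathbb E[\ddot\gamma_{s-r\tau}\xi_s]\,dr .$$
Since $\mathbb E[\gamma_s\xi_s]=0$, the change of measure shifts the mean of $\zeta Y_t-kY_s$ by
$$\frac\omega k(k+v)(-\tau+\tau^2b_\tau)=-\omega\tau+\frac\omega{k^2}\big(x^2b_\tau+vx(\tau b_\tau-1)\big).$$

Let $\Sigma_\tau(v,x)=|v\gamma_t-x(D_\tau-\mathbb ED_\tau)|_s^2$, extended to complex $v$ as a polynomial. Put
$$E(v,x)=-\tfrac12\Sigma_\tau(v,x)+i\big(v\mu-x\,\mathbb ED_\tau\big)+\frac{i\omega}{k^2}\big(x^2b_\tau+vx(\tau b_\tau-1)\big),$$
regarded as a function of $t\in I$. Then $e^{i\omega s}\,\mathbb E[\rho_se^{i\zeta Y_t-ikY_s}]=e^{i\omega t}e^{E(v,x)}$. By Fubini's theorem,
$$\mathbb E[\Psi_{\omega,k}f(Y_t)]=e^{i\omega t}m_{\omega,k}(t), \tag{20}$$
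where
$$m_{\omega,k}=\int\frac{\nu(d\zeta)}{q(k)}\int_{|x|\le2Lk}\chi(\cdot+x/k)\,e^{E(\zeta-k,x)}\,dx .$$

**Convergence of the amplitudes in $\mathcal W$.** Consider $b_\tau$, $\mathbb ED_\tau$ and the three coefficients of $\Sigma_\tau$. They are formed from the functions in Lemma 6(c) by sums, products, averages over the shifts, and division by $\Gamma(s,s)$ and $\tilde u(s)^2$. These two denominators are formed in the same way and do not vanish. By Lemma 6(a), all five coefficients are continuous functions of $\tau\in[-2L,2L]$ with values in $\mathcal W$.

By Lemma 4, the form $\Sigma_\tau$ is positive definite for every $t\in I$ and $|\tau|\le 2L$. Apply Lemma 6(b) to the compact set of the functions $-\frac12\Sigma_\tau(v,x)$ with $(v,x)$ on the real unit circle. This gives, for real $v$ and $x$,
$$\|e^{-\Sigma_\tau(v,x)/2}\|_{\mathcal W}\le Ce^{-c(v^2+x^2)} .$$
If $|\operatorname{Im}v|\le2$, then, since $|\omega|/k^2\le Ck^{-1/2}$,
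$$\big\|E(v,x)+\tfrac12\Sigma_\tau(\operatorname{Re}v,x)\big\|_{\mathcal W}\le C(1+|v|+|x|)+Ck^{-1/2}(|v|^2+x^2).$$
For large $k$ we conclude that
$$\|e^{E(v,x)}\|_{\mathcal W}\le Ce^{-c(|v|^2+x^2)} .$$

The contribution of $\nu_0$ to $m_{\omega,k}$ therefore has norm at most $Ce^{-c(k-2)^2}/|q(k)|$, which tends to $0$. For the rest we use (18) and dominated convergence. As $k\to\infty$, uniformly in $\omega^2\le2\delta k^3$, the amplitude $m_{\omega,k}$ converges in $\mathcal W$ to
$$m=\iint_{\mathbb R^2}\exp\Big(-\tfrac12\Sigma_0(v,x)-\delta v+iv\mu-ix\dot\mu\Big)\,dv\,dx .$$
At each $t$ this is a non-degenerate Gaussian integral, so it is not zero. By Lemma 6(a), $m$ is invertible in $\mathcal W$.

**Correction of the error.** Choose $k_0$ such that $\|1-m_{\omega,k}/m\|_{\mathcal W}\le\frac12$ whenever $k\ge k_0$ and $\omega^2\le2\delta k^3$. For each $\omega\in\mathbb R$ take
$$k=\max\big(k_0,(\omega^2/2\delta)^{1/3}\big).$$
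For large $|\omega|$ we then have $\delta k+\omega^2/(4k^2)=a_*|\omega|^{2/3}$. Since $a>a_*$, estimate (19) gives $\|\Psi_{\omega,k}\|\le Cw(\omega)$ for all $\omega$, provided $\varepsilon$ is small.

Consider a finite sum $S=\sum_jc_jf(Y_{t_j})$ with $t_j\in I$ and $c_j\in\mathbb R$. Put
$$\Lambda(g)=\sum_jc_jg(t_j),\qquad M=\sup_\omega\frac{|\Lambda(e^{i\omega\cdot}m)|}{w(\omega)}<\infty .$$
By the definition of $\mathcal W$, we have $|\Lambda(gm)|\le M\|g\|_{\mathcal W}$ for every $g\in\mathcal W$. Using (20),
$$|\Lambda(e^{i\omega\cdot}m)|\le|\mathbb E[\Psi_{\omega,k}S]|+\big|\Lambda\big(e^{i\omega\cdot}(1-m_{\omega,k}/m)\,m\big)\big|\le w(\omega)\Big(C\|S\|+\frac M2\Big).$$
Hence $M\le2C\|S\|$, and so
$$|\Lambda(g)|\le M\|g/m\|_{\mathcal W}\le C'\|g\|_{\mathcal W}\|S\| .$$
For fixed real $g$, the map $S\mapsto\Lambda(g)$ is thus a well-defined bounded linear form on the span of the $f(Y_t)$. The Riesz representation theorem provides $\Psi$. ∎

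### 5.5. Proof of Theorem 2

By Theorem 1, $\inf_{\lambda\ne0}V_\lambda$ lies between $cV_0$ and $V_0$. It is therefore enough to treat $\lambda=0$.

Write $s=\theta(s')$ and $t=\theta(t')$ with $s',t'\in I$. Then $t'-s'\ge c(t-s)$. For (9) we take $T>s$ and note that, by (10),
$$\lim_{t\downarrow s}\frac{t-s}{t'-s'}=\theta'(s')\in\Big[\frac{1-\varepsilon}{u(s)},\frac{1+\varepsilon}{u(s)}\Big]. \tag{21}$$

**Lower bound.** Let $A>2a$. Let $g$ be the density of the stable law on $(0,\infty)$ with Laplace transform $e^{-Ap^{2/3}}$, extended by zero to $\mathbb R$. Its Fourier transform has modulus $e^{-A|\omega|^{2/3}/2}$, so its translates are bounded in $\mathcal W$. De Bruijn's Tauberian theorem [2, Theorem 4.12.9] gives the classical estimate
$$\log\int_0^hg\ \sim\ -\frac{4A^3}{27h^2}\qquad(h\downarrow0). \tag{22}$$

Apply Proposition 7 to $g(\cdot-s')$ and put $\Xi=U\Psi$, so that $\|\Xi\|\le C$. By (3), for $0\le r\le T$,
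$$\mathbb E[\Xi X_r]=\sigma\int_0^re^{r'-r}g\big(\theta^{-1}(r')-s'\big)\,dr' .$$
This vanishes for $r\le s$, and for $r=t$ it is at least $c\int_0^{t'-s'}g$. By (4),
$$V_0(s,t)\ge c\Big(\int_0^{t'-s'}g\Big)^2 .$$
Together with (22), this proves (8). With (21) it also gives
$$\liminf_{h\downarrow0}h^2\log V_0(s,s+h)\ge-\frac{8A^3(1+\varepsilon)^2}{27\,u(s)^2}\qquad\text{for every }A>2a. \tag{23}$$

**Upper bound.** Let $s>0$, so that $t_0<s'$. Fix a cutoff $\chi$ supported in $(t_0,4L)$ and equal to $1$ near $s'$. For any $\Xi$ admissible in (4), the function
$$\psi(r)=\chi(s'+r)\,\mathbb E[\Xi Y_{s'+r}]$$
vanishes for $r\le0$. Its Laplace transform $\mathcal L$ is therefore bounded and holomorphic on $\operatorname{Re}p\ge0$.

By (12), $|\mathcal L(p)e^{2a_-p^{2/3}}|\le C$ on the imaginary axis, with $C$ independent of $\Xi$. This function has order less than one in the half-plane. By the Phragmén–Lindelöf principle, the same bound holds throughout the half-plane.

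There we have
$$\operatorname{Re}p^{2/3}\ge\max\big((\operatorname{Re}p)^{2/3},\ \tfrac12|p|^{2/3}\big),$$
the first bound coming from the concavity of $\log\cos$. Let $0<A<2a_-$. Laplace inversion on the line $\operatorname{Re}p=x>0$ gives
$$|\psi(r)|\le Ce^{xr-Ax^{2/3}} .$$
The choice $x=(2A/3r)^3$ yields $|\psi(r)|\le C\exp(-4A^3/(27r^2))$. By (4) and (21),
$$\limsup_{h\downarrow0}h^2\log V_0(s,s+h)\le-\frac{8A^3(1-\varepsilon)^2}{27\,u(s)^2}\qquad\text{for every }0<A<2a_-. \tag{24}$$

The left sides of (23) and (24) do not depend on the auxiliary choices. Let $\varepsilon\to0$, and then let $a$ and $a_-$ tend to $a_*$. Since $\frac8{27}(2a_*)^3=4\delta^2$, we obtain (9). ∎

## 6. The special case $f=\operatorname{erf}$

The next proposition is the finite-time counterpart of the perfect predictability found in [11].

**Proposition 8.** *Suppose that $f$ is entire and $|f(x+iy)|\le Ce^{Cy^2}$, as is the case for $\operatorname{erf}$. Then, for $0<s<t$,*
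$$\lim_{\lambda\to0}V_\lambda(s,t)=V_0(s,t)=0 .$$

*Proof.* For small $c>0$, the map $Z\mapsto f(Z)$ is bounded from $\{Z\in\mathcal G_{\mathbb C}:\|\operatorname{Im}Z\|<c\}$ into $L^2$. By the theorems of Fubini and Morera it is weakly holomorphic on complex lines, and hence holomorphic.

The solution of $\dot X=-X+\mathcal Jf(X)$ is therefore real analytic with values in $L^2$. If $\mathbb E[\Xi X^0_r]$ vanishes on $[0,s]$, it vanishes for all $r$. We conclude by (4) and Theorem 1. ∎

*Remark.* The convolutions of $\tanh$ with narrow Gaussians satisfy the hypothesis of Proposition 8, and they converge to $\tanh$ uniformly together with each derivative. So the bound (8) is not stable under perturbations of $f$ that are small in finitely many derivatives.

*Remark.* Theorem 2 shows that, for a sigmoid of width $\delta$, the filtration of the noiseless limit increases strictly on every time interval. We have not proved that this increase is carried by a single Brownian motion, as it is in (5) for $\lambda\ne0$. The proof also leaves open the case of a deterministic initial condition, for which Lemma 4 fails at $t=0$.
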